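# Eigenspace stability beyond perturbation theory: the exact overlap distance of gapped eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_0$ be an eigenspace of a large symmetric matrix, of dimension proportional to its size, whose eigenvalues are separated from the others by gaps. Let $V_1$ be the corresponding eigenspace, of the same dimension, after a random perturbation. The overlap distance of Allez and Bouchaud is a normalized log-determinant of the overlap matrix of $V_0$ and $V_1$. It was known to lowest order in the noise. We compute its large dimension limit exactly, as a double contour integral. The formula holds for any rotationally invariant noise with a limiting spectrum, additive or multiplicative, whose norm is less than a quarter of the smallest gap (on a logarithmic scale in the multiplicative case). In the same range, the distances of two independent noisy copies add exactly. For GOE noise, and for Gaussian sample covariance matrices with aspect ratio below one, we remove the norm restriction. A simpler formula then holds under the classical condition for the gaps to survive, however the two sets of eigenvalues are interlaced.

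## 1. Introduction

When a large symmetric matrix $\mathbf H_0$ is corrupted by rotationally invariant noise, free probability gives the spectrum of the noisy matrix $\mathbf H_1$ exactly. The mean squared overlap between an eigenvector of $\mathbf H_0$ and one of $\mathbf H_1$ is also known [17, 2, 10, 9]. Whole eigenspaces are harder to compare. Allez and Bouchaud [1] proposed to use the singular values $s_1,\dots,s_n$ of the matrix $\mathbf G$ of scalar products between the two families of eigenvectors. They summarized these by the *overlap distance* $D=-\frac1n\sum_i\ln s_i$. Two applications explain this choice.

The first is in quantum mechanics. There $\det\mathbf G$ is the scalar product of two $n$-fermion states, and its decay is Anderson's orthogonality catastrophe [3]. For a perturbation of rank one it is a Cauchy determinant, and is known exactly [3, 16]. For a random perturbation of full rank, $D$ was obtained to first order in the variance of the noise [1, 2].

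The second is in risk control, where $\mathbf H_0$ is a covariance matrix and $\mathbf H_1$ is its estimate from $T$ observations. To decide whether the principal subspaces really move in time, one needs the value of $D$ produced by measurement noise alone. This benchmark is computed in [1] to order $1/T$, and at that order it doubles when two independent estimates are compared.

Beyond the lowest order, $D$ depends on all the moments of $\mathbf G^\dagger\mathbf G$, whereas mean squared overlaps give only the first. Each mixed moment can be computed (see for instance [13]), but to our knowledge the series has not been summed. The exact results on outlier eigenvectors [6] concern bounded $n$, and subspace perturbation theory [7, 19] provides inequalities.

We compute the limit of $D$ for two eigenspaces of equal dimension that are isolated by gaps. The method rests on the observation that $D$ is exactly additive under successive free perturbations. Additivity forces the free cumulants of the noise to enter in a rigid way, and the rank one formula then determines the answer for all ranks.

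Section 2 sets up the models. Section 3 treats arbitrary rotationally invariant noise of norm less than a quarter of the gap (Theorem 3.1). Section 4 treats GOE noise and Gaussian sample covariance matrices up to the closing of the gaps (Theorem 4.1). This second result needs a bound on the largest principal angle, which is proved in the Appendix.

## 2. Overlap distance and free probability tools

Throughout, $\mathbf H_0$ is a deterministic real symmetric $N\times N$ matrix. Its eigenvalues lie in $\Sigma_1\cup\Sigma_2$, where $\Sigma_1,\Sigma_2$ are fixed disjoint compact sets. Its spectral measure $\mu_N$ converges weakly to $\mu$, and $p=\mu(\Sigma_1)\in(0,1)$. Along the real line, $\Sigma_1\cup\Sigma_2$ splits into finitely many *clusters*, which belong alternately to $\Sigma_1$ and $\Sigma_2$. We say that they have colour 1 or 2.

The noise $\mathbf B$ is a real symmetric random matrix whose law is invariant under orthogonal conjugation. Its spectral measure converges almost surely to a law $\nu$. We treat two models together.

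| Model | $\mathbf H_1=\mathbf H_0*\mathbf B$ | $\chi(u)$ | $\varpi(u)$ | $L(u)$ for $\Re u>0$ |
|---|---|---|---|---|
| $(+)$ | $\mathbf H_0+\mathbf B$ | $u$ | $1$ | $u\ln u$ |
| $(\times)$ | $\mathbf H_0^{1/2}\mathbf B\mathbf H_0^{1/2}$ | $\ln u$ | $u$ | $\mathrm{Li}_2(e^{-u})$ |

In model $(\times)$ we require $\Sigma_i\subset(0,\infty)$ and $\mathbf B>0$. We extend $L$ to $\Re u<0$ as an odd function. In both models,
$$L'\big(\chi(y_1)-\chi(y_2)\big)=\ln(y_1-y_2)+(\text{a function of only one of }y_1,y_2).\tag{2.1}$$

Let $V_0$ be spanned by the $n$ eigenvectors of $\mathbf H_0$ with eigenvalues in $\Sigma_1$. Let $V_1$ be spanned by the $n$ eigenvectors of $\mathbf H_1$ that occupy the same positions in the ordered spectrum. If $\mathbf G$ is their $n\times n$ overlap matrix,
$$D(V_0,V_1)=-\frac1{2n}\ln\det\mathbf G^\dagger\mathbf G .$$

We also work in a von Neumann algebra with a faithful normal tracial state $\tau$. For projections with $\|P-Q\|<1$, put
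$$F(P,Q)=\tau\big[P\ln\big(1-(P-Q)^2\big)\big].$$
Since $P(1-(P-Q)^2)=PQP$, this is the log-determinant of $PQP$ on the range of $P$. For the projections on $V_0$ and $V_1$ it equals $\frac1N\ln\det\mathbf G^\dagger\mathbf G$.

The *free model* consists of free elements $a,b$ with laws $\mu,\nu$, together with $h=a*b$. The law of $h$ is written $\mu*\nu$. Define
$$g_\nu(z)=\int\frac{\varpi(v)\,\nu(\mathrm dv)}{z-v},\qquad \varrho_\nu(z)=z-\Big(\int\frac{\nu(\mathrm dv)}{z-v}\Big)^{-1},\qquad \mathcal R_\nu\big(g_\nu(z)\big)=\chi\big(\varrho_\nu(z)\big).$$
Thus $\mathcal R_\nu$ is the $R$-transform in model $(+)$, and minus the logarithm of the $S$-transform in model $(\times)$. By Voiculescu's theorems [21], $\mathcal R_{\nu*\nu'}=\mathcal R_\nu+\mathcal R_{\nu'}$. Equivalently, for large $x$,
$$g_{\mu*\nu}(y)=g_\mu(x)\quad\text{when}\quad \chi(y)=\chi(x)+\mathcal R_\nu\big(g_\mu(x)\big).\tag{2.2}$$
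We also use the fact that $\mathbf H_0$ and independent invariant noises of bounded norm are almost surely asymptotically free [21, 12].

## 3. Eigenspace stability under rotationally invariant noise

### 3.1. The exact formula

Let $d=\mathrm{dist}(\chi(\Sigma_1),\chi(\Sigma_2))$. For each cluster, enlarge its convex hull by $d/4$ on both sides in the coordinate $\chi$. Draw the positively oriented circle that has the resulting interval as a diameter. Let $\gamma_i$ be the union of the circles of colour $i$.

**Theorem 3.1.** *Assume that $\limsup\|\chi(\mathbf B)\|\le\ell<d/4$ almost surely. Then, almost surely,*
$$\boxed{\;\lim_{N\to\infty}D(V_0,V_1)=-\frac1{8\pi^2p}\oint_{\gamma_1}\oint_{\gamma_2}\frac{L(u)-L\big(u-\mathcal R_\nu(g_1)+\mathcal R_\nu(g_2)\big)}{g_1-g_2}\,\mathrm dg_1\,\mathrm dg_2\;}\tag{3.1}$$
*where $y_i\in\gamma_i$, $g_i=g_{\mu*\nu}(y_i)$ and $u=\chi(y_1)-\chi(y_2)$.*

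*Let $\widetilde V_1$ be obtained from $\mathbf H_0$ in the same way, with an independent noise that satisfies the same assumptions and may have a different law. Then, almost surely,*
$$\lim D(V_1,\widetilde V_1)=\lim D(V_0,V_1)+\lim D(V_0,\widetilde V_1).\tag{3.2}$$

The integrand of (3.1) involves only the observed spectrum and the law of the noise. Equation (3.2) shows that the factor 2 found perturbatively in [1] is exact in this range.

### 3.2. The integral is well defined

The next lemma uses the fixed point description of subordination due to Belinschi and Bercovici [5].

**Lemma 3.2.** *Let $\|\chi(b)\|\le\ell<d/4$. The integrand of (3.1) is analytic on $\gamma_1\times\gamma_2$. If $b$ is replaced by $b_\varepsilon=\chi^{-1}(\varepsilon\chi(b))$, the integral is real analytic in $\varepsilon\in[0,1]$.*

*Proof.* Let $\mathbb B$ be the closed disc with diameter $\chi^{-1}[-\ell,\ell]$, and let $\mathbb B'\supset\mathbb B$ be the open disc with diameter $\chi^{-1}(-d/4,d/4)$.

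For $z\notin\mathbb B$, the set $\{1/(z-v):v\in\mathbb B\}$ is convex. Hence $\varrho=\varrho_\nu(z)\in\mathbb B$, and $g_\nu(z)=\varpi(\varrho)/(z-\varrho)\ne0$. From such a point $z$, the diameter of $\mathbb B$ is seen under an angle less than $\pi/2$. Therefore
$$\frac{g_\nu(z_1)-g_\nu(z_2)}{z_2-z_1}=\int\frac{\varpi(v)\,\nu(\mathrm dv)}{(z_1-v)(z_2-v)}\neq0 .$$
This is the classical fact that $g_\nu$ is univalent on $\hat{\mathbb C}\setminus\mathbb B$. It follows that $\mathcal R_\nu$ is analytic on the image $\mathcal U$, and that $|\Re\mathcal R_\nu|\le\ell$ there.

Let $y$ lie on or outside all the circles. Put $W=y-a$ in model $(+)$ and $W=ya^{-1}$ in model $(\times)$. The spectrum of $W$ avoids $\mathbb B'$. By convexity again, the map
$$z\longmapsto\varrho_\nu(z)+1/\tau\big[(W-\varrho_\nu(z))^{-1}\big]$$
sends $\hat{\mathbb C}\setminus\mathbb B$ holomorphically into its compact subset $\hat{\mathbb C}\setminus\mathbb B'$. So it has a unique fixed point $z$. This point is attracting, and hence analytic in $(y,\varepsilon)$.

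At the fixed point, $g_\nu(z)=g_\mu(x)$ with $x=y-\varrho$ or $x=y/\varrho$ respectively. By (2.2) this equals $g_{\mu*\nu}(y)$ for large $y$, and so for all the $y$ considered. Thus $g_1,g_2\in\mathcal U$.

Finally, $|\Re u|\ge d/2>2\ell$, so both arguments of $L$ lie in the same open half-plane. The integrand is then the divided difference of $\mathcal R_\nu$ times an average of $L'$ over a segment. Both factors are analytic in all the variables. $\square$

### 3.3. Overlap distances add

**Lemma 3.3.** *Let $P,Q,Q'$ be projections with $\|P-Q\|<1/\sqrt2$ and $\|Q'-Q\|<1/\sqrt2$. Suppose that the joint law of $(P,Q,e^{i\varphi Q}Q'e^{-i\varphi Q})$ does not depend on $\varphi\in\mathbb R$. Then*
$$F(P,Q')=F(Q,P)+F(Q,Q').$$

*Proof.* The ranges of $P$ and $Q'$ are the graphs, over the range of $Q$, of operators $X=(1-Q)XQ$ and $X'=(1-Q)X'Q$ of norm less than one. The operator $U=(Q+X)(1+X^*X)^{-1/2}$ is a partial isometry from $Q$ to $P$. Define $U'$ in the same way. On the range of $Q$,
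$$U^*U'=(1+X^*X)^{-1/2}\,(1+X^*X')\,(1+X'^*X')^{-1/2}.$$
This operator is invertible. Hence $\|P-Q'\|<1$, with a margin that depends only on $\|X\|$ and $\|X'\|$. Moreover $F(P,Q')=2\tau\ln|U^*U'|$, which is symmetric in $P$ and $Q'$. The Fuglede–Kadison determinant is multiplicative [15], so
$$F(P,Q')=F(Q,P)+F(Q,Q')+2\Re\,\tau\ln(1+X^*X').$$
Conjugating $Q'$ by $e^{i\varphi Q}$ multiplies $X'$ by $e^{-i\varphi}$. Hence $\tau[(X^*X')^k]=0$ for every $k\geq1$, and the last term vanishes. $\square$

The norm hypothesis holds in our setting. Indeed $\|\chi(h)-\chi(a)\|\le\ell$. In model $(\times)$ this follows from $e^{-\ell}a\le h\le e^\ell a$ and the operator monotonicity of the logarithm. Now spectral projections of self-adjoint operators $A,A'$, on sets at distance $r$, have a product of norm at most $\pi\|A-A'\|/2r$ [7]. Let $P$ and $Q$ be the spectral projections of $a$ and $h$ inside $\gamma_1$. Then
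$$\|P-Q\|\le\frac\pi2\,\frac{\ell}{d-\ell}<\frac\pi6<\frac1{\sqrt2}.\tag{3.3}$$
The same bound holds for the matrices when $N$ is large.

### 3.4. Proof of Theorem 3.1

We first show that, for weak noise in the free model, $F(P,Q)$ equals $1/4\pi^2$ times the double integral in (3.1).

*Step 1: notation.* Let $\mathcal M$ be the set of laws supported in the open $d/8$-neighbourhood of $\Sigma_1\cup\Sigma_2$, in the coordinate $\chi$. Take $\mu\in\mathcal M$ and $\beta=\chi(b)$ of small norm. Write $F(\mu,\beta)=F(P,Q)$ and
$$\mathcal E(\mu,\beta)=\frac1{4\pi^2}\oint_{\gamma_1}\oint_{\gamma_2}\frac{L\big(u+\mathcal R_\nu(g_1)-\mathcal R_\nu(g_2)\big)-L(u)}{g_1-g_2}\,\mathrm dg_1\,\mathrm dg_2,\tag{3.4}$$
where now $x_i\in\gamma_i$, $g_i=g_\mu(x_i)$ and $u=\chi(x_1)-\chi(x_2)$.

At $\beta=0$ we have $g_\nu(z)=1/(z-b_0)$ and $\varrho_\nu=b_0$, where $b_0=\chi^{-1}(0)$. So for small $\beta$, the function $\mathcal R_\nu$ is analytic and $O(\|\beta\|)$ on any fixed disc. The map $x\mapsto y$ of (2.2) is then close to the identity near the circles, and (2.2) holds there by continuation. Change variables to $y$ and move the contours back. This turns the double integral in (3.4) into the one in (3.1). It remains to prove that $F=\mathcal E$.

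*Step 2: both sides are additive.* Let $a,b,b'$ be free, and put $\beta''=\chi(b*b')$. We claim that, for $\beta,\beta'$ small,
$$F(\mu,\beta'')=F(\mu,\beta)+F(\mu*\nu,\beta'),\qquad \mathcal E(\mu,\beta'')=\mathcal E(\mu,\beta)+\mathcal E(\mu*\nu,\beta').\tag{3.5}$$
For $\mathcal E$, use $\mathcal R_{\nu*\nu'}=\mathcal R_\nu+\mathcal R_{\nu'}$ to split the numerator into two increments of $L$. Then apply the change of variables of Step 1 to the second increment.

For $F$, let $h'=h*b'$, with spectral projection $Q'$. The unitary $v=e^{i\varphi Q}$ commutes with $h$, so $vh'v^*=h*(vb'v^*)$. Since $v\in W^*(a,b)$, the element $vb'v^*$ is again free from $\{a,b\}$. Lemma 3.3 therefore applies.

We must also check that $(a,h')$ has the law of $(a,a*(b*b'))$. This is clear in model $(+)$. In model $(\times)$, write $h^{1/2}=a^{1/2}b^{1/2}v'$ with $v'$ a unitary of $W^*(a,b)$. Then $h'=a*(b*v'b'v'^*)$, and $v'b'v'^*$ is free from $\{a,b\}$. This proves (3.5).

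*Step 3: the first discrepancy is a free cumulant.* Put $\Xi=F-\mathcal E$. There is $\ell_0>0$ such that $\varepsilon\mapsto\Xi(\mu,\varepsilon\beta)$ extends analytically to $|\varepsilon|\,\|\beta\|<\ell_0$, with a bound uniform in $\mu$ and $\beta$.

Its $k$-th Taylor coefficient $\Xi_k(\mu,\beta)$ is a polynomial in the moments of $\beta$. This polynomial is homogeneous of degree $k$ in $\beta$, and its coefficients are weakly continuous in $\mu$. For $F$, this follows from freeness and the resolvent expansion of $Q=\frac1{2\pi i}\oint_{\gamma_1}(y-h)^{-1}\mathrm dy$. For $\mathcal E$, it follows from the inverse function theorem applied to $g_\nu$.

We prove by induction that $\Xi_k=0$ on all of $\mathcal M$. This is clear for $k=0$. If it holds below $k$, then $\Xi=\Xi_k+O(\|\beta\|^{k+1})$ uniformly. Apply (3.5) to $\varepsilon\beta$ and $\varepsilon\beta'$, for which $\beta''=\varepsilon(\beta+\beta')+O(\varepsilon^2)$. Dividing by $\varepsilon^k$ and letting $\varepsilon\to0$ gives
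$$\Xi_k(\mu,\beta+\beta')=\Xi_k(\mu,\beta)+\Xi_k(\mu,\beta')$$
for all free $\beta,\beta'$.

Write $\Xi_k$ as a polynomial in the free cumulants $\kappa_1,\dots,\kappa_k$. These add for free variables, and their possible values fill a set with nonempty interior. An additive polynomial is linear, so homogeneity gives
$$\Xi_k(\mu,\beta)=c_k(\mu)\,\kappa_k(\beta).$$

*Step 4: rank one fixes the constant.* By continuity we may assume that $\mu$ has finitely many atoms $u_i$. Let $\beta=q$ be a projection of trace $\alpha$, so that $\kappa_k(q)=\alpha+O(\alpha^2)$. It suffices to show that $F(\mu,\varepsilon q)$ and $\mathcal E(\mu,\varepsilon q)$ agree to first order in $\alpha$, at each order in $\varepsilon$. Here $b=b_0+\theta q$, with $\theta=\varepsilon$ or $\theta=e^\varepsilon-1$.

By freeness,
$$\tau\big[f_1(a)q\cdots f_j(a)q\big]=\alpha\prod_i\tau[f_i(a)]+O(\alpha^2).$$
The product on the right is the trace of the same word on $L^2(\mu)$, with $q$ replaced by the projection on the constants. So the term of $F$ that is linear in $\alpha$ is the log-determinant for a rank one perturbation of $\mathrm{diag}(u_i)$. The perturbed eigenvalues $\lambda_i$ satisfy
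$$1-\theta g_\mu(x)=\prod_i\frac{x-\lambda_i}{x-u_i}.$$

We recall the classical evaluation of this determinant [3, 16]. The full matrix $O$ of overlaps is orthogonal, with entries of the form $c_ic'_j/(\lambda_j-u_i)$. By orthogonality, its two diagonal blocks satisfy $|\det O_{11}|=|\det O_{22}|$. Cauchy's determinant formula gives
$$(\det O_{11})^2=\frac{|\det O_{11}\det O_{22}|}{|\det O|}=\prod_{i,j}\left|\frac{(\lambda_i-u_j)(u_i-\lambda_j)}{(u_i-u_j)(\lambda_i-\lambda_j)}\right|,\tag{3.6}$$
where $i$ has colour 1 and $j$ has colour 2.

On the other side, $\mathcal R_\nu(g)=\alpha\theta/(1-\theta g)+O(\alpha^2)$. So the term of $\mathcal E$ that is linear in $\alpha$ is
$$\frac1{4\pi^2}\oint_{\gamma_1}\oint_{\gamma_2}L'(u)\;\mathrm d\ln(1-\theta g_1)\;\mathrm d\ln(1-\theta g_2).$$
Each circle encloses as many $\lambda_i$ as $u_i$. By (2.1) and the residue theorem, this integral is the logarithm of (3.6). Hence $c_k=0$, and $F=\mathcal E$ for weak noise.

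*Step 5: conclusion.* Let $\|\chi(b)\|\le\ell<d/4$. By (3.3), $F(P,Q)$ is real analytic along the path $b_\varepsilon$, $\varepsilon\in[0,1]$. By Lemma 3.2, so is the integral in (3.1). The identity therefore extends to $\varepsilon=1$.

For the matrices, Weyl's inequality applied to $\chi(\mathbf H_1)-\chi(\mathbf H_0)$ shows that $V_1$ is the spectral subspace inside $\gamma_1$. The two projections are thus fixed continuous functions of $\mathbf H_0$ and $\mathbf H_1$. By (3.3), polynomial approximation and asymptotic freeness, $\frac1N\ln\det\mathbf G^\dagger\mathbf G\to F(P,Q)$. Since $n/N\to p$, this gives (3.1).

For (3.2), apply Lemma 3.3 to the spectral projections of $a*b$, $a$ and $a*\tilde b$, in this order. The invariance holds as in Step 2. The passage to the limit is the same, using the uniform margin noted in the proof of the lemma. $\square$

## 4. The case of GOE noise and of sample covariance matrices

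Gaussian noise can be much larger than $d/4$ in norm without closing any gap. In model $(+)$, take $\mathbf B=\sqrt t\,\mathbf W$, where $t>0$ and $\mathbf W$ is a GOE matrix with off-diagonal variance $1/N$. In model $(\times)$, take $\mathbf B=\mathbf Z\mathbf Z^\dagger/T$, where $\mathbf Z$ is an $N\times T$ standard Gaussian matrix and $N/T\to t\in(0,1)$. In the second case $\mathbf H_1$ is the sample covariance matrix of $T$ observations with covariance $\mathbf H_0$.

Now $\mathcal R_\nu(g)$ equals $tg$ or $\ln(1+tg)$, and the map (2.2) becomes $\psi(\xi)=\xi+t\,\varpi(\xi)g_\mu(\xi)$. Put
$$K(\xi_1,\xi_2)=\frac{\psi(\xi_1)-\psi(\xi_2)}{\xi_1-\xi_2}=1-t\int\frac{\varpi(u)^2\mu(\mathrm du)}{(\xi_1-u)(\xi_2-u)},\qquad w(\xi)=t\int\frac{\varpi(u)^2\mu(\mathrm du)}{|\xi-u|^2}.\tag{4.1}$$
We make one assumption:

**(G)** *Each gap between two consecutive clusters contains a point where $w<1$.*

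This is the classical condition for these gaps to survive in the spectrum of $\mathbf H_1$ [8, 18, 4, 11].

We redefine the contours. Surround each cluster by a circle $\gamma^k$ centred on the real axis, with $w<1$ at its two real points. We take the closed discs disjoint and, in model $(\times)$, inside the right half-plane. This is possible because $w(\infty)=0$ and, in model $(\times)$, $w(0)=t<1$. As before, $\gamma_i$ is the union of the circles of colour $i$.

Suppose $\xi$ lies on the circle with diameter $[\xi_-,\xi_+]$, and $\Re\xi=r\xi_-+(1-r)\xi_+$. Then for real $u$,
$$|\xi-u|^2=r(\xi_--u)^2+(1-r)(\xi_+-u)^2.$$
By convexity, $w(\xi)\le\max w(\xi_\pm)$. Since $w$ is subharmonic, its maximum over the real points of the circles also bounds it outside the discs. Finally,
$$|1-K(\xi_1,\xi_2)|\le\sqrt{w(\xi_1)w(\xi_2)},\tag{4.2}$$
so the principal branch of $\ln K$ is defined on $\gamma_1\times\gamma_2$.

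**Theorem 4.1.** *In either Gaussian model, assume (G). Then almost surely the smallest singular value of $\mathbf G$ stays bounded away from zero as $N\to\infty$, and*
$$\boxed{\;\lim_{N\to\infty}D(V_0,V_1)=\frac1{8\pi^2pt}\oint_{\gamma_1}\oint_{\gamma_2}K\ln K\;\frac{\mathrm d\xi_1\,\mathrm d\xi_2}{\varpi(\xi_1)\varpi(\xi_2)}\;}\tag{4.3}$$

### 4.1. Comparison with perturbation theory

Expanding $K\ln K$ in powers of $1-K$ gives a convergent series. Its first nonzero term is
$$\frac t{2p}\int_{\Sigma_1}\int_{\Sigma_2}\frac{\varpi(u)\varpi(v)}{(u-v)^2}\,\mu(\mathrm du)\,\mu(\mathrm dv),$$
which is the formula of [1] in both models. In model $(+)$, the residue theorem gives the whole series:
$$\lim D=\frac1{2p}\sum_{j\ge1}\frac{t^j}{j(j+1)}\int\big(\mathbf 1_{\Sigma_1}[u_0,\dots,u_j]\big)^2\,\mu(\mathrm du_0)\cdots\mu(\mathrm du_j).$$
The brackets denote divided differences of the function equal to 1 near $\Sigma_1$ and to 0 near $\Sigma_2$. All terms are nonnegative, so under (G) the perturbative value is a lower bound in this model.

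For example, let $\mu=\frac12(\delta_{-1}+\delta_1)$. Theorem 3.1 covers $t<1/16$, while Theorem 4.1 covers $t<1$. The limit is $t/16+t^2/128+O(t^3)$. If the noise has instead the law $\frac12(\delta_{-\sqrt t}+\delta_{\sqrt t})$, formula (3.1) gives $t/16+9t^2/512+O(t^3)$. This last expansion can be checked directly, because two projections decompose into $2\times2$ blocks.

### 4.2. Proof of Theorem 4.1

The bound (3.3) is no longer available. It is replaced by the following statement about the free model, which is proved in the Appendix.

**Proposition 4.2.** *Fix the circles, any colouring of them, and $\delta>0$. There is $c>0$ with the following property. Let $\mu$ be finitely supported in $\Sigma_1\cup\Sigma_2$, let $t\ge\delta$, and suppose that $w\le1-\delta$ at the real points of the circles.*

1. *The $\psi(\gamma^k)$ are disjoint Jordan curves, in the same order as the circles. They enclose the spectrum of $h$ and stay at distance at least $c$ from it.*
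2. *Let $P$ and $Q$ be the spectral projections of $a$ inside $\gamma_1$ and of $h$ inside $\psi(\gamma_1)$. If $\|P-Q\|<1$, then $\|P-Q\|\le1-c$.*

*Step 1: the angles never reach $\pi/2$.* Fix $\mu$ and $t$ as in the proposition. Let $\mathsf l$ be the unilateral shift, with its vacuum state. For $s\in[0,t]$, put
$$b_s=\sqrt s\,(\mathsf l+\mathsf l^*)\qquad\text{or}\qquad b_s=(1+\sqrt s\,\mathsf l)(1+\sqrt s\,\mathsf l^*).$$
These are the Jacobi matrices of the semicircle and Marchenko–Pastur laws. Taking the free product with $L^2(\mu)$ realizes all the free models on one Hilbert space, and $h_s=a*b_s$ is a polynomial in $\sqrt s$.

The projection $Q_s$ is therefore analytic in $\sqrt s$, and $Q_0=P$. On each interval $[s_0,t]$ with $s_0>0$, the proposition forbids the continuous function $\|P-Q_s\|$ from entering some interval $(1-c',1)$. So it stays below 1 on $[0,t]$. In particular $F(P,Q_s)$ is analytic in $\sqrt s$, and $\|P-Q_t\|\le1-c$.

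*Step 2: the formula.* For small $t$ we have $F=\mathcal E$, and the contours in (3.4) can be moved to the present circles. Differentiate (3.4) in $t$, and put $y_i=\psi(\xi_i)$. In both models,
$$\frac{\partial_t\mathcal R_\nu(g_1)-\partial_t\mathcal R_\nu(g_2)}{g_1-g_2}\,\mathrm dg_1\,\mathrm dg_2=\frac1{t^2}\prod_{i=1,2}\big(\mathrm d\chi(y_i)-\mathrm d\chi(\xi_i)\big).$$
This form is integrated against $L'(\chi(y_1)-\chi(y_2))$. The terms that contain some $\mathrm d\chi(y_i)$ vanish by Cauchy's theorem. In the remaining term, use (2.1) and $\ln(y_1-y_2)=\ln K+\ln(\xi_1-\xi_2)$. Only $\ln K$ contributes, so
$$\partial_tF=\frac1{4\pi^2t^2}\oint_{\gamma_1}\oint_{\gamma_2}\ln K\;\mathrm d\chi(\xi_1)\,\mathrm d\chi(\xi_2).$$

Now $\partial_t(t^{-1}K\ln K)=t^{-2}(K-1-\ln K)$. The function $K-1$ integrates to zero, since each atom of $\mu$ lies inside only one of $\gamma_1,\gamma_2$. Integrating from $t=0$ gives
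$$F=-\frac1{4\pi^2t}\oint_{\gamma_1}\oint_{\gamma_2}K\ln K\;\mathrm d\chi(\xi_1)\,\mathrm d\chi(\xi_2).\tag{4.4}$$
By Step 1 and (4.2), both sides are analytic in $\sqrt t$ up to the given value of $t$. So (4.4) holds there too.

*Step 3: back to matrices.* Apply Steps 1 and 2 to $\mu_N$, with $t$ replaced by $N/T$ in model $(\times)$. For large $N$, the hypotheses hold with a fixed $\delta$.

We use strong asymptotic freeness [14, Section 4.2]. Take a fixed self-adjoint polynomial in a GOE matrix and bounded deterministic matrices, and a fixed $\eta>0$. Almost surely for large $N$, its spectrum lies within $\eta$ of the spectrum obtained by replacing the GOE matrix with a free semicircular element. This also covers model $(\times)$: view $\mathbf Z$ as a rescaled off-diagonal block of a GOE matrix of size $N+T$.

By part 1 of the proposition, the spectral projections inside the curves are fixed continuous functions of $\mathbf H_1$ and of $h$. Polynomial approximation then gives $\|P-Q\|\le1-c/2$ for the matrices, for every colouring. Now give colour 1 to a single circle. Projections at distance less than one have equal rank, so each curve encloses as many eigenvalues of $\mathbf H_1$ as its circle encloses eigenvalues of $\mathbf H_0$. For the original colouring, $Q$ is therefore the projection on $V_1$.

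This proves the bound on the singular values. Asymptotic freeness shows that $\frac1N\ln\det\mathbf G^\dagger\mathbf G$ differs by $o(1)$ from (4.4) evaluated at $\mu_N$. The integrand converges uniformly, and (4.3) follows. $\square$

## 5. Conclusion and open problems

For gapped eigenspaces of equal dimension, the overlap distance is an explicit functional of the spectrum and of the law of the noise. We proved this for all invariant noise below a quarter of the gap, and for the two Gaussian models under condition (G). The rank one formula (3.6) and the perturbative formula of [1] are two limiting cases.

Several questions are left open. We do not know the largest range of validity of (3.1) for non-Gaussian noise. Our formulas do not cover windows cut inside the bulk, nor the rectangular overlap matrices of [1]. A statistical test based on $D$ would also need its fluctuations, which we have not studied.

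## Appendix A. Proof of Proposition 4.2

Constants $c,C>0$ depend only on $\Sigma_1,\Sigma_2$, the circles and $\delta$. We derive two loop equations for the resolvent of $(P-Q)^2$ and solve them by a scalar factorization. A positivity argument then bounds each moment of $(1-(P-Q)^2)^{-1}$ by the lower ones. Loop equations for mixed traces are standard in the two-matrix model [13].

### A.1. Geometry

Write $S(y)=(y-h)^{-1}$ and $Z(y)=\tau S(y)$, and use the following variables.

| Model | $x$ | $\hat a$ | $v(y)$ | $e(x,y)$ |
|---|---|---|---|---|
| $(+)$ | $\xi$ | $a$ | $y$ | $1$ |
| $(\times)$ | $-1/\xi$ | $-a^{-1}$ | $-(1-t)/y$ | $-x/y$ |

We regard $w$ and the circles as living in the $x$-plane, where they are still circles centred on the real axis. Let $\mathbb D^k$ be the open discs, and $\mathbb D_i$ their unions by colour. Put $Y(x)=\psi(\xi)$ and $X(y)=v(y)-tZ(y)$.

We recall the following facts from [8, 18]. The law of $h$ has a continuous density $\rho$, with compact support $J$. The function $X$ maps $\hat{\mathbb C}\setminus J$ conformally onto $\{w<1\}$, with inverse $Y$. It preserves the upper half-plane and extends continuously to its closure. For $\lambda\in J$, the boundary value $X(\lambda)$ from above satisfies $w(X(\lambda))=1$ and $\Im X(\lambda)=\pi t\rho(\lambda)$.

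By (4.1), $\Im Y$ has the sign of $(1-w)\Im x$, and on the real axis $Y'$ has the sign of $1-w$. Also, $w$ decreases strictly as $\Im\xi>0$ increases. So the points of the upper half-plane where $w=1$ are exactly the non-real values $X(\lambda)$.

Choose a constant $\eta>0$ such that $w\le1-\delta/2$ outside the discs and within distance $2\eta$ of the circles. The curves $\Gamma^k=Y(\gamma^k)$ are disjoint Jordan curves. They are ordered like the circles, because $K>0$ at pairs of real points where $w<1$. The map $X$ sends the interior of $\Gamma^k$, minus $J$, onto $\mathbb D^k\cap\{w<1\}$.

Every $X(\lambda)$ lies in a disc, at distance at least $2\eta$ from its boundary. So the curves enclose $J$. By (4.2), they stay at distance at least $c$ from $J$ and from each other. The same holds for the images of the circles shrunk by $\eta$. This proves part 1.

For part 2, discard the circles that contain no atom of $\mu$. We may assume that both colours remain. Let $J^k$ be the part of $J$ inside $\Gamma^k$; it contains an interval on which $\rho>0$. Let $J_i$ and $\Gamma_i$ be the unions by colour, and let $P_i,Q_i$ be the corresponding projections.

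### A.2. A scalar factorization

For $x\notin\mathbb D^k$, choose a branch of $\ln(\cdot-x)$ on $\mathbb D^k$, and set
$$\vartheta(x,\lambda)=\frac{\ln(X(\lambda)-x)-\ln(\overline{X(\lambda)}-x)}{2i},\qquad \phi^k(x,y)=\exp\Big(\frac1\pi\int_{J^k}\frac{\vartheta(x,\lambda)}{y-\lambda}\,\mathrm d\lambda\Big).$$
By Cauchy's formula, $-\ln\phi^k$ is the singular part of $\ln(X(y)-x)$ on $J^k$. Hence $(X(y)-x)\phi^k$ extends analytically, without zeros, to the interior of $\Gamma^k$. In particular $\phi^k$ is continuous up to $J^k$ from each side.

Let $x\notin\mathbb D^k$ stay in a fixed bounded set. Since $\vartheta$ is bounded, $c\le|\phi^k|\le C$ on and outside the image of the shrunk circle. On that curve $|X-x|\ge\eta$. The maximum principle then gives $c\le|(X-x)\phi^k|\le C$ on $J^k$.

Let $\Phi_i$ be the product of the $\phi^k$ of colour $i$, and put $E_i=(X(y)-x)\Phi_i$. For $x\in\gamma_2$,
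$$(X(y)-x)\,\Phi_1(x,y)\,\Phi_2(x,y)=e(x,y)\,\big(y-Y(x)\big).\tag{A.1}$$
Indeed, the quotient of the two sides is an entire function of $y$ that tends to 1 at infinity.

### A.3. Loop equations

The operator $\Delta=(P-Q)^2$ commutes with $P$ and $Q$, and
$$\Delta=P_1Q_2P_1+P_2Q_1P_2=Q_1P_2Q_1+Q_2P_1Q_2 .$$
Put $\Lambda=(\zeta-\Delta)^{-1}$ and $R(x)=(x-\hat a)^{-1}$, and define
$$A(x,y)=1-t\,\tau[R(x)P_2\Lambda Q_2S(y)],\qquad B(x,y)=1+t\,\tau[R(x)P_2\Lambda Q_1S(y)],$$
$$U(y)=\tau[\Lambda S(y)]=\int\frac{M(\mathrm d\lambda)}{y-\lambda},\qquad W(y)=\tau[P_2\Lambda S(y)].$$
As functions of $y$, $A$ is analytic off $J_2$ and $B$ is analytic off $J_1$. We write $f\equiv0$ near $J_i$ if $f$ extends analytically across $J_i$.

Let $\partial$ be the derivation with $\partial a=0$ and $\partial h=1\otimes1$. The Schwinger–Dyson equation reads
$$\tau\big[(v(h)-\hat a)\mathsf F\big]=t\,(\tau\otimes\tau)(\partial\mathsf F).\tag{A.2}$$
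To see this, recall that the conjugate variable of $b$ relative to $a$ is $b/t$ in model $(+)$, and $(1-(1-t)b^{-1})/t$ in model $(\times)$ [20]. Test it against $\mathsf F$ in the first case, and against $a^{-1/2}\mathsf Fa^{-1/2}$ in the second.

Take $\zeta$ large and $\mathsf F=R(x)P_2\Lambda S(y)$. From the Neumann series of $P_2\Lambda=P_2(\zeta-Q_1P_2)^{-1}$,
$$\partial(P_2\Lambda)=\frac1{2\pi i}\oint_{\Gamma_1}P_2\Lambda S(z)\otimes S(z)P_2\Lambda\,\mathrm dz .$$
Also $\partial S=S\otimes S$, $\hat aR=xR-1$ and $t\,\tau\mathsf F=B-A$. So (A.2), multiplied by $t$, gives
$$(X-x)(B-A)+tW\equiv\frac t{2\pi i}\oint_{\Gamma_1}(B-A)(x,z)\;\tau[S(z)P_2\Lambda S(y)]\,\mathrm dz .$$
The integral $\frac1{2\pi i}\oint_{\Gamma_1}\frac{(B-A)(x,z)}{z-\lambda}\mathrm dz$ equals $1-A(x,\lambda)$ for $\lambda\in J_1$, and $1-B(x,\lambda)$ for $\lambda\in J_2$. Hence
$$(X-x)(B-A)+tWA\equiv0\ \text{ near }J_1,\qquad (X-x)(B-A)+tWB\equiv0\ \text{ near }J_2.$$

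We have $Q_1P_2Q_1=Q_1\Delta$ and $Q_2P_2Q_2=Q_2(1-\Delta)$. So $W\equiv\zeta U-Z$ near $J_1$, and $W\equiv Z+(1-\zeta)U$ near $J_2$. Using $X+tZ\equiv0$, we obtain
$$(X-x)B\equiv-t\zeta\,UA\ \text{ near }J_1,\qquad (X-x)A\equiv t(1-\zeta)\,UB\ \text{ near }J_2.$$
Divide by $E_1$ and $E_2$ respectively, and apply Liouville's theorem. For $x\in\gamma_2$ this gives
$$\frac{B}{\Phi_1}=1-t\zeta\int_{J_1}\frac{A(x,\lambda)}{E_1(x,\lambda)}\frac{M(\mathrm d\lambda)}{y-\lambda},\qquad \frac{A}{\Phi_2}=1+t(1-\zeta)\int_{J_2}\frac{B(x,\lambda)}{E_2(x,\lambda)}\frac{M(\mathrm d\lambda)}{y-\lambda}.\tag{A.3}$$
By analytic continuation, (A.3) holds for all $\zeta\notin[0,\|\Delta\|]$.

### A.4. A sum rule

For $y$ inside $\Gamma_2$, we claim that
$$\mathcal J(y):=\frac1{2\pi i}\oint_{\gamma_2}\frac{B(x,y)\,\Phi_1(x,y)}{e(x,y)\,(Y(x)-y)}\,\mathrm dx=1.\tag{A.4}$$
As a function of $x$, the ratio $B/\Phi_2$ is analytic outside $\mathbb D_2$. Since $\vartheta=-\pi t\rho/x+O(x^{-2})$, its expansion at infinity gives
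$$\frac1{2\pi i}\oint_{\gamma_2}\frac B{\Phi_2}\,\mathrm dx=t\,\tau[P_2\Lambda Q_1S(y)]+t\,\tau[Q_2S(y)]\equiv-X(y)\quad\text{near }J_2 .$$
By (A.1), the left side is also $\equiv-X(y)\mathcal J(y)$. The function $\mathcal J$ is analytic inside $\Gamma_2$, while $X$ jumps across an interval inside each of its curves. This forces $\mathcal J=1$.

### A.5. Positivity

Let $[x^k_-,x^k_+]$ be the real diameter of $\mathbb D^k$. Taking unions over the discs of colour 2, put
$$I=\bigcup_k\,[x^k_-+\eta,\;x^k_+-\eta],\qquad I'=\bigcup_k\,[Y(x^k_-+\eta),\;Y(x^k_+-\eta)].$$
The set $I'$ contains $J_2$. By (4.2), it stays at distance at least $c$ from $\Gamma_2$.

**Lemma A.1.** *There are functions $m$ on $I'$ and $\kappa$ on $I$, with $0<m\le C$, $\kappa\ge0$ and $\int_I\kappa\ge c$, such that*
$$\int_{I'}m(y)\,\frac1{2\pi i}\oint_{\gamma_2}\frac{\Phi_1(x,y)^2f(x)}{Y(x)-y}\,\mathrm dx\,\mathrm dy=\int_If(x)\kappa(x)\,\mathrm dx$$
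*for every $f$ that is analytic near $\overline{\mathbb D_2}$ and real on the real axis.*

*Proof.* Put
$$m(y)=\prod_{k\text{ of colour }1}\frac1{\phi^k(x_-^k,y)\,\phi^k(x^k_+,y)},\qquad H(x,y)=m(y)\Phi_1(x,y)^2.$$
Let $k$ have colour 1, let $\lambda\in J^k$, and let $x\in I$. The angle
$$\vartheta(x,\lambda)=\arctan\frac{\Im X(\lambda)}{\Re X(\lambda)-x}$$
lies between $\vartheta(x^k_+,\lambda)\le0$ and $\vartheta(x^k_-,\lambda)\ge0$. The difference of these two numbers is the sum of the base angles of the triangle with vertices $x^k_-$, $X(\lambda)$, $x^k_+$. It is less than $\pi/2$, because $X(\lambda)$ lies in the disc. Therefore
$$|2\vartheta(x,\lambda)-\vartheta(x_-^k,\lambda)-\vartheta(x_+^k,\lambda)|<\pi/2.$$
In the lower half-plane, $\arg H(x,\cdot)$ is the Poisson integral of this combination over $J_1$. Hence $\Re H(x,\cdot)\ge0$ there.

Now evaluate the contour integral by residues. For all but finitely many $y\in I'$, the integrand of the outer integral is $\sum f(x)H(x,y)/Y'(x)$, summed over the roots of $Y(x)=y$ in $\mathbb D_2$. Substitute $y=Y(x)$, and write $\mathcal H(x)=H(x,Y(x))$. There are three kinds of roots.

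- Real roots with $w<1$ contribute $\int f\mathcal H$ over $I\cap\{w<1\}$. On this set $Y(x)\in I'$.
- Real roots with $w>1$ have $Y'<0$. They contribute $-\int f\mathcal H$ over $I\cap\{w>1\}\cap Y^{-1}(I')$.
- The non-real roots are $X(\lambda)$ and its conjugate, for $\lambda\in J_2$. They contribute $2\Re\int f\mathcal H\,\mathrm dx$ along the arcs traced by $X(\lambda)$ as $\lambda$ increases.

These arcs form the upper boundary of the region $\{x\in\mathbb D_2:\Im x>0,\ w(x)>1\}$. In that region $\Im Y<0$, so $\mathcal H$ is analytic there. It is continuous up to the boundary, with limit 1 at the poles of $Y$. By Cauchy's theorem, the arcs can be pushed down onto $I\cap\{w>1\}$. Adding the three contributions gives the identity, with
$$\kappa(x)=\big(2-\mathbf 1_{I'}(Y(x))\big)\,\Re H\big(x,Y(x)-i0\big)\ \ge0.$$
For $x\in[x^k_-+\eta,x^k_-+2\eta]$ we have $Y(x)\in I'$, and there $H$ is real and at least $c$. Hence $\int_I\kappa\ge c\eta$. $\square$

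### A.6. End of the proof

Assume $\|\Delta\|<1$. Put $\zeta=1-\epsilon$ and expand everything in powers of $\epsilon$. Since
$$\Lambda=\sum_{j\ge0}\epsilon^j(1-\Delta)^{-j-1},$$
the coefficients of $M$ are positive measures. Let $\sigma(\epsilon)=\tau\Lambda=M(J_1)+M(J_2)$. Below, $\preceq$ and $O(\cdot)$ are meant coefficient by coefficient, with constants independent of the order. Note that $1\preceq\sigma$.

Let $x\in\gamma_2$. From the definitions, $B(x,\lambda)=O(\sigma)$ on $J_2$, and $A(x,\lambda)=O(\sigma)$ on $J_1$. The second equation of (A.3) then gives
$$\zeta A(x,\lambda)=\Phi_2(x,\lambda)+\epsilon\,O(\sigma^2)\qquad(\lambda\in J_1).$$
Insert this in the first equation. By (A.1), $\Phi_2/E_1=e(x,\lambda)(\lambda-Y(x))/E_1^2$. So for $y\in I'$,
$$\frac B{\Phi_1}(x,y)=f(x)+\big(y-Y(x)\big)f_1(x,y)+\epsilon\,O(\sigma^3),$$
where
$$f(x)=1+t\int_{J_1}\frac{e(x,\lambda)\,M(\mathrm d\lambda)}{E_1(x,\lambda)^2},\qquad f_1(x,y)=t\int_{J_1}\frac{e(x,\lambda)\,M(\mathrm d\lambda)}{E_1(x,\lambda)^2(\lambda-y)} .$$
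Both functions are analytic in $x$ near $\overline{\mathbb D_2}$. The term with $f_1$ therefore drops out of (A.4), and
$$\frac1{2\pi i}\oint_{\gamma_2}\frac{\Phi_1(x,y)^2f(x)}{e(x,y)\,(Y(x)-y)}\,\mathrm dx=1+\epsilon\,O(\sigma^3)\qquad(y\in I').$$

We have $e(x,y)=e(x,1)/\varpi(y)$. Multiply by $m(y)/\varpi(y)$, integrate over $I'$, and apply Lemma A.1 to each coefficient:
$$\int_I\frac{f(x)}{e(x,1)}\,\kappa(x)\,\mathrm dx\preceq C(1+\epsilon\sigma^3).$$
For $x\in I$ and $\lambda\in J_1$, the number $E_1(x,\lambda)$ is real and bounded, and both $e(x,\lambda)$ and $e(x,1)$ lie in $[c,C]$. Hence $f(x)\succeq cM(J_1)$, and so $M(J_1)\preceq C(1+\epsilon\sigma^3)$. Exchanging the colours gives the same bound for $M(J_2)$. Thus
$$\sigma\preceq C(1+\epsilon\sigma^3).$$

By induction on the order, $\sigma$ is dominated by the power series solution of $\tilde\sigma=C(1+\epsilon\tilde\sigma^3)$. That series has radius of convergence $4/(27C^3)$. Since $\tau$ is faithful, the radius of convergence of $\sigma$ is $1-\|\Delta\|$. We conclude that $\|P-Q\|^2\le1-4/(27C^3)$. $\square$
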